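\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\game}{\mathcal{G}}
\newcommand{\pos}{\mathcal{P}}
\newcommand{\score}{\textup{sc}}
\newcommand{\interval}[2]{\left\llbracket #1,#2 \right\rrbracket}
\newcommand{\draft}{\textsc{DraftGame}\xspace}
\newcommand{\PSPACE}{\textsf{PSPACE}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof that the draft game is \PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the draft game, Alice and Bob alternately pick agents, each of which has an efficiency for every task. The score is the value of an optimal assignment of Alice's agents to the tasks, minus the corresponding value for Bob. Galliot, Oijid and S\'enizergues proved that deciding whether Alice can secure a given score is \PSPACE-complete, even if every agent has at most two nonzero efficiencies. We give a short proof, based on a single gadget of four agents. It shows that the problem is already \PSPACE-complete when every agent has at most one nonzero efficiency, a case they left open. As in their theorem, the number of tasks is unbounded and the efficiencies are written in binary. In our instances, each task has at most three agents of nonzero efficiency. If three is lowered to two, still with at most one nonzero efficiency per agent, then the optimal score can be computed in polynomial time.
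\end{abstract}

\section{Introduction}

\textbf{The competitive assignment problem.} In the assignment problem, agents are matched to tasks so as to maximize their total efficiency, which can be done in polynomial time~\cite{kuhn}. Galliot, Oijid and S\'enizergues~\cite{gos} turned it into a game, called the \emph{competitive assignment problem} or \emph{draft game}: two players share out the agents by picking them in turn, and each wants to outperform the other in the resulting assignment problems. Their main theorem is that this game is \PSPACE-complete, even when no agent has more than two nonzero efficiencies. The proof starts from quantified formulas with three occurrences per variable. It uses a setup gadget, a gadget of seven agents for each existential variable and a gadget of nine agents for each universal variable. For agents with at most one nonzero efficiency, they gave an \textsf{XP} algorithm parameterized by the number of tasks, and left the complexity open when that number is unbounded.

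Two other lines of work are relevant. Goldberg, Hollender and Tyrovolas~\cite{ght} proved that computing an equilibrium of a two-player draft is \PSPACE-hard, in a non-zero-sum model where one player has a submodular valuation and the other an additive one. Much earlier, Morris~\cite{morris} proved that playing a sum of small combinatorial games is \PSPACE-complete. His result was refined by Yedwab~\cite{yedwab} and Moews~\cite{moews}, and applied to Go endgames by Wolfe~\cite{wolfe}.

\medskip

\textbf{Our contribution.} We give a simpler proof of the theorem of~\cite{gos}, in which every agent has at most one nonzero efficiency. No matching then needs to be analyzed, and the score of every play is given by a single formula. One exchange argument fixes the order of the moves, and the remaining game is evaluated as an alternating sum. The same gadget serves both quantifiers and the final test. The only hardness result we rely on is that of ordinary quantified 3-CNF formulas.

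Several ideas are borrowed. From~\cite{gos}, we keep the use of large efficiencies to schedule the moves, with tied pairs of agents to offer a choice and single agents to pass the turn; similar rounds of three picks appear in~\cite{ght}. Our exchange argument is the classical one for dominated moves, also used in~\cite{gos}. The plan of having the players build a subset sum, and of testing an equality by letting one of them reverse the order of play, comes from the work on sums of games cited above (see~\cite{wolfe}). What we add is a direct realization of this plan in the draft game, through the identity of Lemma~\ref{lem:three}.

\medskip

\textbf{Overview of the results.} Section~\ref{sec:framework} contains the definitions and three short lemmas. In Section~\ref{sec:hard}, we prove \PSPACE-completeness when each agent has at most one nonzero efficiency and each task has at most three agents of nonzero efficiency. Section~\ref{sec:easy} shows that this case becomes polynomial if three is replaced by two. Section~\ref{sec:conclusion} mentions some remaining questions.

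\section{Framework and first general results}\label{sec:framework}

\subsection{The draft game}

An instance $\game$ consists of a finite set of \emph{tasks} and a finite set of \emph{agents}. Each agent has a nonnegative integer \emph{efficiency} for each task. Starting with Alice, the players alternately pick a \emph{free} agent, i.e.\ one that has not been picked yet, until none is left. The \emph{value} of a player's team is the largest total efficiency of a matching between that team and the tasks. The \emph{score} is the value of Alice's team minus the value of Bob's team. Alice maximizes it, Bob minimizes it, and $\score(\game)$ denotes the score under optimal play. The problem \draft asks, given $\game$ and an integer $s$, whether $\score(\game)\ge s$. All numbers are written in binary.

A \emph{position} records the agents already picked by each player, and who is next to play. At the end of a play, we write $\sigma(X)=1$ if Alice owns the agent $X$, and $\sigma(X)=-1$ if Bob does.

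Following~\cite{gos}, we call an agent an \emph{OTP} if it has at most one nonzero efficiency, and a \emph{TTP} if it has at most two. In particular, every OTP is a TTP. When all agents are OTPs, each task \emph{contributes} to the score the best efficiency for that task in Alice's team minus the best one in Bob's team, and the score is the sum of these contributions.

\subsection{Two properties of the draft game}

The first lemma describes a task with three agents. The third agent matters only if the first two end up in the same team.

\begin{lemma}\label{lem:three}
Let $p\ge q\ge r\ge 0$. In an instance made of OTPs, consider a task for which three agents $P,Q,R$ have respective efficiencies $p+q+r$, $2q+r$ and $2r$, and all other agents have efficiency $0$. This task contributes
\[
p\,\sigma(P)+q\,\sigma(Q)+
\begin{cases}
r\,\sigma(R) & \text{if } \sigma(P)=\sigma(Q),\\
0 & \text{otherwise.}
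\end{cases}
\]
\end{lemma}

\begin{proof}
We have $p+q+r\ge 2q+r\ge 2r$. By symmetry, assume that Alice owns $P$. If Bob owns $Q$, then the contribution is $(p+q+r)-(2q+r)=p-q$. If Alice owns $Q$, then it is $p+q+r$ when she also owns $R$, and $p+q-r$ when Bob does.
\end{proof}

The second lemma says that greedy play is optimal whenever the score is close enough to a linear function of $\sigma$.

\begin{lemma}\label{lem:greedy}
Let $\pos$ be a position in which every free agent $X$ is given a real \emph{weight} $w(X)$. Suppose that there are constants $c$ and $K\ge 0$ such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item any two weights are equal or differ by at least $K$;
\item every play from $\pos$ ends with a score within $K$ of $c+\sum_X w(X)\sigma(X)$, where $X$ ranges over the free agents of $\pos$.
\end{enumerate}
Then the optimal score of $\pos$ is unchanged if both players are required, at every move, to pick a free agent of maximum weight.
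\end{lemma}

\begin{proof}
Consider any position reachable from $\pos$, and two free agents $X,Y$ with $w(X)>w(Y)$. Assume that Alice is next to play, the case of Bob being symmetric. Exchanging the names $X$ and $Y$ maps the game tree after she picks $Y$ isomorphically onto the game tree after she picks $X$.

Take a leaf of the first tree. If Alice also owns $X$ there, then its image has the same teams. Otherwise, its image differs only in that Alice owns $X$ and Bob owns $Y$, instead of the reverse. This increases the sum in (ii) by $2(w(X)-w(Y))\ge 2K$, so the score does not decrease. Hence, picking $X$ is at least as good as picking $Y$.

In every position reachable from $\pos$ that has a free agent, some free agent of maximum weight is therefore an optimal pick. The lemma follows by backward induction.
\end{proof}

\subsection{Quantified subset sum}

The quantified version of subset sum is known to be \PSPACE-complete~\cite{travers,fj}. We include the standard encoding, to obtain the exact form that we need.

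\begin{lemma}\label{lem:qss}
Given an even number $n$ and nonnegative integers $a_1,\dots,a_n,S$ with $2S\ge a_1+\dots+a_n$, it is \PSPACE-hard to decide the sentence
\begin{equation}\label{eq:qss}
\forall x_1\,\exists x_2\,\cdots\,\forall x_{n-1}\,\exists x_n:\quad a_1x_1+\dots+a_nx_n=S,
\end{equation}
where the variables range over $\{0,1\}$.
\end{lemma}

\begin{proof}
Deciding a prenex quantified Boolean formula whose matrix is a conjunction of clauses $C_1,\dots,C_m$, each with at most three literals, is \PSPACE-complete~\cite{sm}. The number $t_j$ of true literals in $C_j$ is an affine function of the variables. For each $j$, add two innermost existential variables $u_j,v_j$, and set $e_j=t_j+u_j+v_j-3$. The clause $C_j$ is true if and only if some choice of $u_j,v_j$ gives $e_j=0$. Since $|e_j|\le 3$, all the $e_j$ vanish if and only if $\sum_j 4^je_j=0$. We can thus replace the matrix by one equation $\sum_i a_ix_i=S$ with integer coefficients.

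Substituting $1-x_i$ for $x_i$ preserves the truth value of the sentence, so we can make every $a_i$ nonnegative. Doing this substitution for all variables at once changes the target $S$ into $\sum_i a_i-S$, so we can also ensure $2S\ge\sum_i a_i$. Finally, we insert variables with coefficient $0$ to make the quantifiers alternate as in~\eqref{eq:qss}.
\end{proof}

\section{\PSPACE-completeness for OTPs}\label{sec:hard}

\begin{theorem}\label{thm:main}
\draft is \PSPACE-complete, even restricted to instances in which every agent is an OTP and every task has at most three agents of nonzero efficiency. In particular, it is \PSPACE-complete for TTPs.
\end{theorem}

\begin{proof}
Every play has one move per agent, and its score is obtained by solving two assignment problems. A depth-first search of the game tree therefore decides \draft in polynomial space. For hardness, consider a sentence~\eqref{eq:qss} as in Lemma~\ref{lem:qss}.

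\subsection*{The construction}

We use $n+1$ copies of one gadget. The first $n$ copies encode the variables, and the last one lets Bob test the equation. Define
\[
r_i=a_i+\dots+a_n \quad\text{for } i\in\interval{1}{n},
\qquad r_{n+1}=2S,
\qquad K=1+\sum_{i=1}^{n+1}r_i .
\]
Let $p_1>q_1>p_2>q_2>\dots>p_{n+1}>q_{n+1}$ be the numbers $(2n+2)K,\dots,2K,K$. For each $i\in\interval{1}{n+1}$, the instance $\game$ contains the gadget of Figure~\ref{fig:gadget}, which has two tasks $T_i,T_i'$ and four agents $P_i,Q_i,Q_i',R_i$. We set
\[
c=p_1-p_2+p_3-\dots+p_{n+1}
\qquad\text{and}\qquad s=c-S .
\]
This takes polynomial time, and $\game$ satisfies the restrictions of the theorem. We will show that $\score(\game)\ge s$ if and only if~\eqref{eq:qss} is true.

\begin{figure}[ht]
\centering
\begin{tabular}{c||c|c||c}
 & $T_i$ & $T_i'$ & weight\\ \hline
$P_i$  & $p_i+q_i+r_i$ & $0$   & $p_i$\\
$Q_i$  & $2q_i+r_i$    & $0$   & $q_i$\\
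$Q_i'$ & $0$           & $q_i$ & $q_i$\\
$R_i$  & $2r_i$        & $0$   & $0$
\end{tabular}
\caption{Gadget $i$. Its agents have efficiency $0$ for the tasks of all other gadgets. The last column is used only in the analysis.}
\label{fig:gadget}
\end{figure}

Call gadget $i$ \emph{active} if the same player owns $P_i$ and $Q_i$. By Lemma~\ref{lem:three}, the score of every play is
\begin{equation}\label{eq:score}
\sum_{i=1}^{n+1}\Big(p_i\,\sigma(P_i)+q_i\,\sigma(Q_i)+q_i\,\sigma(Q_i')\Big)
\;+\sum_{i\text{ active}} r_i\,\sigma(R_i).
\end{equation}

\subsection*{Order of the moves}

The weights in Figure~\ref{fig:gadget} are multiples of $K$, and the second sum in~\eqref{eq:score} has absolute value less than $K$. By Lemma~\ref{lem:greedy}, we may require both players to always pick a free agent of maximum weight. The game then opens with $n+1$ rounds of three moves. In round $i$:
\begin{enumerate}[noitemsep]
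\item one player picks $P_i$;
\item the opponent, whom we call the \emph{chooser}, picks $Q_i$ or $Q_i'$;
\item the player who picked $P_i$ picks the other one.
\end{enumerate}
The chooser thus decides freely whether gadget $i$ is active. As three is odd, the chooser is Bob in odd rounds and Alice in even rounds. The terms of $Q_i$ and $Q_i'$ cancel in~\eqref{eq:score}, so the first sum is equal to $c$.

For $i\in\interval{1}{n}$, let $x_i\in\{0,1\}$ be the parity of the number of active gadgets among gadgets $1,\dots,i$. Whatever happened before round $i$, the chooser's two options give the two possible values of $x_i$. Therefore, in the first $n$ rounds, the players select $x_1,\dots,x_n$ in this order, with Bob selecting the universal variables of~\eqref{eq:qss} and Alice the existential ones. Since $n$ is even, Bob then decides whether gadget $n+1$ is active.

\subsection*{The endgame}

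After these $3(n+1)$ moves, Bob is next to play and only the agents $R_i$ are free. Apply Lemma~\ref{lem:greedy} again, this time with error $0$, giving $R_i$ the weight $r_i$ if gadget $i$ is active and the weight $0$ otherwise. The optimal score from this position is $c-D$, where $D$ is the alternating sum, starting with a plus sign, of the active $r_i$ taken in the order
\[
r_{n+1}\ge r_1\ge r_2\ge\dots\ge r_n .
\]
Suppose that gadget $n+1$ is inactive. The term $a_i$ occurs in $r_1,\dots,r_i$ and not in $r_{i+1},\dots,r_n$. Its coefficient in $D$ is thus $1-1+1-\cdots$, with one term for each active gadget among the first $i$, and this equals $x_i$. If gadget $n+1$ is active instead, then $r_{n+1}=2S$ comes first and all the other signs are reversed. Writing $L=a_1x_1+\dots+a_nx_n$, we obtain
\[
D=\begin{cases}
L & \text{if gadget $n+1$ is inactive,}\\
2S-L & \text{if gadget $n+1$ is active.}
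\end{cases}
\]
In round $n+1$, Bob selects the larger of these two numbers. Hence, once $x_1,\dots,x_n$ are fixed, the optimal score is
\[
c-\max(L,\,2S-L)=s-|L-S| .
\]

\subsection*{Proof of equivalence}

If~\eqref{eq:qss} is true, then Alice can select her variables so that $L=S$, and $\score(\game)=s$. If it is false, then Bob can select his so that $L\ne S$, and $\score(\game)<s$.
\end{proof}

\section{An efficient algorithm for two OTPs per task}\label{sec:easy}

The number three in Theorem~\ref{thm:main} cannot be lowered, unless $\textsf{P}=\PSPACE$.

\begin{theorem}
If every agent is an OTP and every task has at most two agents of nonzero efficiency, then $\score(\game)$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
A task with two agents $X,Y$ of efficiencies $x\ge y>0$ contributes $(x-\frac y2)\sigma(X)+\frac y2\sigma(Y)$. A task with a single agent $X$ of efficiency $x>0$ contributes $x\,\sigma(X)$. Use these coefficients as weights, and give weight $0$ to any remaining agent. By Lemma~\ref{lem:greedy} with $c=K=0$, the optimal score is the alternating sum of the weights sorted in nonincreasing order.
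\end{proof}

\section{Conclusion}\label{sec:conclusion}

The draft game is \PSPACE-complete even when no agent has a choice between tasks, because a task with three agents already lets a player decide whether a later move will be worth anything.

Like the reduction of~\cite{gos}, ours uses exponentially large efficiencies, so it says nothing about efficiencies written in unary. It also needs an unbounded number of tasks. In particular, it does not address the question from~\cite{gos} of the complexity for two tasks and arbitrary agents.

\end{document}
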